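# Conformalized Sequential Classification and Abnormality Detection: The Price of Seeing One Test Sample at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-adaptive conformal classifiers such as BCOPS and CSForest inspect a whole batch of unlabeled test samples before predicting any of them. In monitoring applications, samples arrive one at a time, labels are never revealed, and each prediction is final. We determine how much this costs for guarantees expressed by a *count*, a function of the test sequence that rises by between 0 and 1 when a sample is inserted. Suppose a batch classifier with miscoverage $\alpha$ excludes a given label at least $u$ times on every batch, where $u$ is a count. We construct a randomized sequential classifier, CSCount, that uses $m$ calibration samples and, on every stream, excludes the label at least $\min\{u-3\sqrt{u\log(u+1)},\ \alpha(m+1)\}-3$ times in expectation. The loss does not depend on the dimension, the inlier law or the complexity of the batch classifier, and its order $\sqrt{u\log u}$ cannot be improved. CSCount has finite-sample coverage $1-\alpha$ for every inlier law, provided earlier test samples are independent of the training data and the current inlier. It remains valid when inliers are perturbed within known sets, and then competes with batch classifiers that withstand the same perturbations. As an application, we obtain regret bounds on arbitrary streams that depend on VC dimension rather than Littlestone dimension.

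## 1 INTRODUCTION

A set-valued classifier should keep the true label of an inlier and discard as many other labels as it can. An empty set then signals an outlier. Because outliers are absent from the training data, only the test data can show where they lie. BCOPS (Guan and Tibshirani, 2022) and CSForest (Han et al., 2024) therefore train on the unlabeled test batch, and they report much better outlier detection than conformal classifiers that ignore it.

An intrusion detector cannot wait for a batch. Nor can it expect outliers to be i.i.d., or normal traffic to be free of small distortions. Han et al. (2024) close with the corresponding questions. How much guidance from test samples is needed, and can the approach work with very few samples, or single ones? Can it tolerate small adversarial changes in $x|y$?

Coverage alone is easy to obtain sequentially: fit a score to the earlier test samples and calibrate it on held-out inliers. The difficulty is efficiency, since on an arbitrary stream the past need not resemble the future. In supervised learning this difficulty is severe. Even thresholds on a line, which are easy to learn from a batch, cannot be learned online (Littlestone, 1988).

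We show that test-adaptive conformal classification behaves differently. Our method, CSCount (**C**onformalized **S**equential **Count**), treats the calibration sample as an imagined continuation of the stream. Our contributions are as follows.

1. We turn any bounded count into a sequential classifier with finite-sample per-class coverage $1-\alpha$, including under known perturbation sets. Earlier test samples may be arbitrary, as long as they are independent of the training data and the current inlier (Theorem 3.2).
2. We prove a general batch-to-sequential theorem. Any count $u$ that a valid batch classifier guarantees on all batches is attained by CSCount up to $O(\sqrt{u\log u})$, within a cap set by the calibration size (Theorem 3.3). A matching lower bound holds even when the inlier law is known (Theorem 3.6).
3. For families of exclusion regions whose perturbed versions have finite VC dimension, such as decision trees of bounded size, we derive regret bounds for streams of any length. These bound the number of outliers needed for detection (Section 4).

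## 2 RELATED WORK

**Distribution Shift.** The generalized label shift (GLS) model of Guan and Tibshirani (2022) fixes the feature law of each training class, while allowing new class proportions and an outlier component. Blanchard et al. (2010) prove VC bounds for detecting such outliers from an i.i.d. unlabeled batch, with approximate control of false alarms. Gendler et al. (2022) obtain conformal coverage under test-time perturbations for scores that do not adapt to the test data.

**Conformal Prediction.** Test-adaptive versions of conformal prediction (Vovk et al., 2005) include BCOPS, CSForest, and the novelty detectors of Marandon et al. (2024) and Lee et al. (2026). All are batch methods. Balachandran (2026) studies detectors that store earlier test samples and are calibrated on reserved inliers. Online conformal prediction (Gibbs and Candès, 2021; Srinivas, 2025) addresses a different problem, in which responses are revealed and coverage is averaged over time. We know of no earlier general comparison between sequential and batch test-adaptive classifiers.

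**Sequential Prediction.** Cover (1965) characterized the attainable performance of a bit predictor through its behavior on random bits. Proposition 3.1 is an analogue for our problem. Replacing the future by random draws is the random playout idea of Rakhlin et al. (2012). Goel et al. (2023) showed that access to a clean distribution lets VC dimension replace Littlestone dimension in sequential prediction with abstention. Yu and Blanchard (2026) and Montasser (2026) study unknown distributions and the agnostic case. That line of work is closest in spirit to Section 4, but its learners receive labels.

Two of our proof devices have classical sources. The shift argument behind Theorem 3.2 resembles those of Loynes (1962) and Garsia (1965). The coupling in Lemma A.1 is a discrete version of the domination of a point process with bounded conditional intensity by a Poisson process (Georgii and Küneth, 1997).

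## 3 CONFORMALIZED SEQUENTIAL COUNTS

Fix $\alpha\in(0,1/2]$. Test samples $z_1,\dots,z_T$ lie in a space $\mathcal X$, and label $k$ is left out of the prediction set $C_t$ with probability $\pi_{tk}$. The objective of BCOPS and CSForest, written for the observed test sequence, is

$$
\min\ \sum_{t=1}^T\mathbb E|C_t|=KT-\sum_{k=1}^K\sum_{t=1}^T\mathbb E\,\pi_{tk},
\qquad\text{s.t. }\ \mathbb P[k\in C_t\mid y_t=k]\ge1-\alpha\ \text{ for all }k,t. \tag{1}
$$

The problem separates over classes. We therefore fix one class, drop the index $k$, and maximize the number of *exclusions* $\sum_t\pi_t$. Let $P$ be the feature law of this class, whose members we call inliers. Nothing is assumed about the law of the other test samples.

Training inliers are i.i.d. from $P$. A test inlier $X\sim P$ may be observed as any point of a known nonempty set $U(X)$. The GLS model is the *unperturbed* case $U(x)=\{x\}$. We assume that all functions and suprema below are measurable, which is automatic for countable $\mathcal X$.

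A **sequential rule** computes $\pi_t\in[0,1]$ from the training data and $z_1,\dots,z_t$. It is *valid for $P$* if, for every $t$ and all fixed $z_1,\dots,z_{t-1}$,

$$
\mathbb E\sup_{z_t\in U(X_0)}\pi_t\le\alpha, \tag{2}
$$

where $X_0\sim P$ is independent of the training data. By conditioning, (2) gives the coverage in (1) whenever the earlier test samples are independent of the pair (training data, $X_0$). This holds under the GLS model.

A **batch rule** assigns exclusion probabilities to the entries of any finite sequence $\mathbf z$ after seeing all of it, and it may know $P$. Let $F(\mathbf z)$ be the sum of these probabilities. The rule is *valid for $P$* if, for i.i.d. inliers $X_i$,

$$
\mathbb E\sup_{z_i\in U(X_i)}F(z_1,\dots,z_N)\le\alpha N\qquad\text{for all }N. \tag{3}
$$

In the unperturbed case, (3) is weaker than the constraint in (1), because it asks only for average coverage on batches of inliers.

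**Definition.** A *count* is a function $\varphi$ on finite sequences, with $\varphi(\varnothing)=0$, such that inserting one point at any position raises $\varphi$ by an amount in $[0,1]$.

Counts are closed under suprema. They are also closed under composition with nondecreasing 1-Lipschitz functions that vanish at zero. The following are therefore counts:

- $G(\mathbf z)=\sup_{h\in\mathcal H}\#\{t:z_t\in h\}$, the performance of the best exclusion region in an arbitrary family $\mathcal H$;
- the same quantity when the region may change a given number of times;
- regret guarantees $(G-c_0-c_1\sqrt G-c_2G)_+$ with $c_i\ge0$, and suprema of such guarantees over many families.

We first solve the problem for an oracle that knows $P$.

**Proposition 3.1.** *In the unperturbed case, let $\varphi$ be a bounded count and set*

$$
\rho=\sup_\tau\ \mathbb E\left[\varphi(X_1,\dots,X_\tau)-\alpha\tau\right],
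$$

*where $\tau\ge0$ ranges over stopping times with finite mean. Among sequential rules valid for $P$, the minimum of $\sup_{\mathbf z}\{\varphi(\mathbf z)-\mathbb E\sum_t\pi_t\}$ equals $\rho$.*

Thus streams of inliers determine the worst case over all streams. The optimal rule follows the increments of the value function of this stopping problem.

CSCount replaces that value function by a maximum along one observed path. Let $X_1,\dots,X_m$ be training inliers that were not used to choose $\varphi$. Define

$$
\varphi^U(\mathbf z;x_1,\dots,x_j)=\sup_{x_i'\in U(x_i)}\varphi(\mathbf z,x_1',\dots,x_j'),
$$

$$
\Psi(\mathbf z)=\max_{0\le j\le m}\left\{\varphi^U(\mathbf z;X_1,\dots,X_j)-\alpha j\right\}. \tag{4}
$$

In words, $\Psi$ is the best net count obtainable by appending calibration samples at a price of $\alpha$ each.

> **Algorithm 1: CSCount (one class)**
>
> **Input:** calibration samples $X_1,\dots,X_m$ and a count $\varphi\le g$, where $g=\alpha(m+1)$.
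>
> For $t=1,2,\dots$:
> 1. Observe $z_t$.
> 2. Set $\pi_t=\Psi(z_1,\dots,z_t)-\Psi(z_1,\dots,z_{t-1})$.
> 3. Leave the label out of $C_t$ with probability $\pi_t$.

**Theorem 3.2.** *For any count $\varphi\le\alpha(m+1)$, Algorithm 1 has $\pi_t\in[0,1]$ and is valid for every $P$. On every stream,*

$$
\sum_{t=1}^T\pi_t\ge\varphi(z_1,\dots,z_T)-\Psi(\varnothing). \tag{5}
$$

The deficit $\Psi(\varnothing)$ does not depend on the stream. Our main result shows that the existence of a valid batch rule is enough to control it. Put $\beta(v)=3\sqrt{v\log(v+1)}$, and let $\omega$ be the inverse of $v\mapsto v+\beta(v)$ on $[0,\infty)$.

**Theorem 3.3.** *Let $\psi$ be a count. Suppose that some batch rule valid for $P$ satisfies $F(\mathbf z)\ge\psi(\mathbf z)$ for all finite sequences $\mathbf z$. Run Algorithm 1 with $\varphi=\min\{\omega(\psi),g\}$ and calibration samples from $P$. Then $\mathbb E\Psi(\varnothing)\le3$. Moreover, simultaneously for all streams and all $T$, with $u=\psi(z_1,\dots,z_T)$,*

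$$
\sum_{t=1}^T\pi_t\ \ge\ \min\left\{u-3\sqrt{u\log(u+1)},\ \alpha(m+1)\right\}-\Psi(\varnothing). \tag{6}
$$

The algorithm needs only $\psi$. It does not use $P$, $T$ or the batch rule. If no such batch rule exists, the bound on $\mathbb E\Psi(\varnothing)$ may fail, but coverage is unaffected.

**Remark 3.4.** The supremum of all counts below $F$ is itself a count. With this choice of $\psi$, one run of CSCount inherits every count guarantee of the batch rule.

If the batch rule is fitted to training data separate from the calibration sample, we condition on those data. It may then satisfy (3) only at some level $\alpha'\in(\alpha,1]$. In that case the proof gives $\mathbb E\Psi(\varnothing)\le3+(\alpha'-\alpha)m$.

For a bounded count $\psi$ and known $P$, let $R_{\rm seq}$ and $R_{\rm batch}$ be the infimal worst-case shortfalls of expected exclusions below $\psi$, over valid sequential and batch rules respectively. When $\psi=\min\{G,M\}$, these are the minimax regrets against $\mathcal H$, counted up to $M$ exclusions.

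**Corollary 3.5.** *In the unperturbed case, for every $P$ and every count $\psi\le M$,*

$$
R_{\rm batch}\le R_{\rm seq}\le R_{\rm batch}+3\sqrt{M\log(M+1)}+3.
$$

A rich family $\mathcal H$ can make both regrets large, but it cannot increase this bound on their difference. The order of the bound, including the logarithm, is optimal.

**Theorem 3.6.** *There is an absolute constant $M_0$ such that the following holds in the unperturbed case. For every $\alpha\in(0,1/2]$ and every integer $M\ge M_0$, there are a law $P$ on a finite space, a batch rule, and a count $\psi\le\min\{F,M\}$ for which:*

1. *the batch rule excludes each inlier with probability exactly $\alpha$, whatever the other test samples are;*
2. *every sequential rule valid for $P$ has a stream on which $\mathbb E\sum_t\pi_t\le\psi(\mathbf z)-\frac1{25}\sqrt{M\log M}$.*

**Remark 3.7.** Neither restriction in Theorem 3.3 can simply be dropped.

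*The guarantee cannot be an arbitrary function.* Let $P$ be uniform on $\mathbb Z_q$ with $q\ge1/\alpha$. The batch rule that excludes all samples when their sum is zero, and none otherwise, is valid. On $T-1$ inliers followed by the point that cancels their sum, it makes $T$ exclusions. A valid sequential rule makes at most $\alpha(T-1)+1$ on average.

*Some cap is needed when $P$ is unknown.* On $\{0,1\}$, let $P\{1\}=\alpha$ and let the batch rule exclude exactly the ones. Consider a sequential rule with $n$ training samples that is also valid for $P'\{1\}=(1+\alpha)/2$. On the stream of ones, (2) gives $\mathbb E(1-\pi_t)\ge1/3$ under training data from $P'$. Hence $\mathbb E(1-\pi_t)\ge\alpha^n/3$ under $P$, and the loss is linear in $T$.

## 4 APPLICATION TO OUTLIER DETECTION

We now let $P$ be unknown and the stream arbitrarily long, and consider two questions.

- **Q1.** Can a sequential rule compete with the best fixed exclusion region in a given family?
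- **Q2.** How many outliers suffice for most of them to be detected?

### 4.1 Regret on Arbitrary Streams

Let $\mathcal H$ be a family of regions containing $\emptyset$ and $\mathcal X$. Write $h^U=\{x:U(x)\cap h\ne\emptyset\}$. Suppose that $\{h^U:h\in\mathcal H\}$ has VC dimension at most $d\ge1$, and put $D=d\log(e/\alpha)$.

For example, let $\mathcal H$ consist of unions of leaves of axis-aligned trees in $\mathbb R^p$ with at most $s\ge2$ leaves. Let $U(x)$ be the $\ell_\infty$ ball of a fixed radius around $x$. Each $h^U$ is a union of at most $s$ boxes, so $d=O(sp\log s)$ (Blumer et al., 1989). The Littlestone dimension of this family is infinite.

For a finitely supported probability vector $\gamma$ on $\mathcal H$, set

$$
\gamma(z)=\sum_h\gamma_h\mathbf 1\{z\in h\},\qquad\gamma^U(x)=\sum_h\gamma_h\mathbf 1\{x\in h^U\}.
$$

Split the $n$ training inliers into $\lfloor n/2\rfloor$ calibration samples and a reference part with empirical law $\hat P$. Define the count

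$$
\hat G(\mathbf z)=\sup\Big\{\sum_t\gamma(z_t):\ \hat P\gamma^U\le\alpha\Big\}.
$$

We process the stream in epochs $b=1,2,\dots$, with

$$
m_b+1=\min\{\lceil2^b/\alpha\rceil,\ \lfloor n/2\rfloor+1\},\qquad g_b=\alpha(m_b+1).
$$

Epoch $b$ runs Algorithm 1 afresh, using the count $\min\{\hat G,g_b\}$ and the first $m_b$ calibration samples. It ends once $\hat G$, evaluated on that epoch's samples, reaches $g_b$. The rule uses neither $d$ nor $T$.

**Theorem 4.1.** *This rule is valid for every $P$. There is an absolute constant $C$ such that, for every fixed stream and every $\gamma$ with $P\gamma^U\le\alpha$, writing $L=\sum_t\gamma(z_t)$,*

$$
\mathbb E\sum_t\pi_t\ge L-C\left(\sqrt{DL}+L\sqrt{\frac D{\alpha n}}\right).
$$

Apply the rule to each class, with $n_k$ training samples in class $k$. Since $L\le T$, the expected average set size exceeds that of the best such fixed classifier by at most

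$$
C\sum_{k=1}^K\left(\sqrt{D/T}+\sqrt{D/(\alpha n_k)}\right).
$$

For fixed $\alpha$, this has the square-root order of the i.i.d. batch bounds of Blanchard et al. (2010). It holds here for sequential predictions on arbitrary streams, with no slack in coverage.

### 4.2 How Many Outliers Suffice

**Corollary 4.2.** *In the unperturbed case, suppose the stream has $r$ fixed points at fixed positions. Suppose its other $T-r$ entries are i.i.d. inliers, independent of the training data. If some $h\in\mathcal H$ with $P(h)\le\alpha$ contains $r^*$ of the $r$ points, then the expected number of those $r$ points at which the label is excluded is at least*

$$
r^*-C\left(\sqrt{D(\alpha T+r)}+(\alpha T+r)\sqrt{\frac D{\alpha n}}\right).
$$

When $\alpha n\gg D$, the loss is a vanishing fraction of $r$ as soon as

$$
r\gg D+\sqrt{\alpha DT}+T\sqrt{\alpha D/n}.
$$

The outliers need not share a distribution, and they may arrive in any order.

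## 5 DISCUSSION

For guarantees expressed by counts, seeing the whole test batch is worth at most order $\sqrt{u\log u}$ exclusions out of $u$, and this order is attained. Given about $u/\alpha$ calibration samples, CSCount achieves the bound with distribution-free coverage. The theorem transfers guarantees that hold on every batch. It does not assert that CSCount reproduces the empirical performance of CSForest on a particular data set.

**Future Work.** Each step of Algorithm 1 evaluates $\varphi^U$ at most $m+1$ times. This can be intractable for trees, so counts that are both powerful and cheap to evaluate would be useful. Our coverage guarantee also leaves out attackers who see the calibration sample or learn about it from earlier predictions. Determining how much training data is needed against them is a natural next question.

## A PROOFS

### A.1 Proof of Proposition 3.1

*Lower bound.* Given a valid rule, let $\bar\pi(z_1,\dots,z_t)$ be $\pi_t$ averaged over the training data and any internal randomness. By (2), $\int\bar\pi(\mathbf z,x)\,dP(x)\le\alpha$ for every $\mathbf z$. Feed the rule fresh i.i.d. inliers. The event $\{\tau\ge t\}$ depends only on the first $t-1$ of them, so

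$$
\mathbb E\sum_{t\le\tau}\bar\pi(X_1,\dots,X_t)\le\alpha\sum_{t\ge1}\mathbb P(\tau\ge t)=\alpha\,\mathbb E\tau.
$$

The worst-case shortfall is at least the mean shortfall on $(X_1,\dots,X_\tau)$. Taking the supremum over $\tau$ shows that it is at least $\rho$.

*Upper bound.* Let

$$
V(\mathbf z)=\sup_\tau\mathbb E[\varphi(\mathbf z,X_1,\dots,X_\tau)-\alpha\tau],
$$

and set $\pi_t=V(z_1,\dots,z_t)-V(z_1,\dots,z_{t-1})$. For each $\tau$, inserting $z_t$ raises the expectation by an amount in $[0,1]$. Hence $\pi_t\in[0,1]$.

Since $\varphi$ is bounded and $\mathbb E\tau<\infty$, the supremum is unchanged if we use only bounded stopping times. Thus $V$ is the increasing limit of the finite-horizon values

$$
V_0=\varphi,\qquad V_{j+1}(\mathbf z)=\max\{\varphi(\mathbf z),\ \mathbb EV_j(\mathbf z,X_1)-\alpha\}.
$$

Passing to the limit gives $\mathbb EV(\mathbf z,X_1)-V(\mathbf z)\le\alpha$, which is (2). Finally, $\sum_t\pi_t=V(\mathbf z)-V(\varnothing)\ge\varphi(\mathbf z)-\rho$. ∎

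### A.2 Proof of Theorem 3.2

Inserting $z_t$ raises each term in (4) by an amount in $[0,1]$, so $\pi_t\in[0,1]$. The sum of the $\pi_t$ telescopes, and the term $j=0$ gives $\Psi\ge\varphi$. This proves (5).

For validity, fix $\mathbf z=(z_1,\dots,z_{t-1})$ and define

$$
W(x_1,\dots,x_m)=\max_{0\le j\le m}\{\varphi^U(\mathbf z;x_1,\dots,x_j)-\alpha j\}\in[0,g].
$$

Then $\Psi(\mathbf z)=W(X_1,\dots,X_m)$. For any $z_t\in U(X_0)$,

$$
\Psi(\mathbf z,z_t)\le\alpha+\max_{0\le j\le m}\{\varphi^U(\mathbf z;X_0,X_1,\dots,X_j)-\alpha(j+1)\}.
$$

The term $j=m$ is at most $g-\alpha(m+1)=0$. Every other term appears in the maximum defining $W(X_0,\dots,X_{m-1})$, which is nonnegative. Therefore

$$
\sup_{z_t\in U(X_0)}\pi_t\le\alpha+W(X_0,\dots,X_{m-1})-W(X_1,\dots,X_m).
$$

The last two terms have the same expectation, which gives (2). ∎

### A.3 Proof of Theorem 3.3

The key step is that a bound on the mean of a count at all sample sizes forces an upper tail of Poisson type.

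**Lemma A.1.** *Let $f$ be a count and write $f_N=f(X_1,\dots,X_N)$, with $X_i$ i.i.d. from $P$. If $\mathbb Ef_N\le\alpha N$ for all $N$, then for all $j\ge1$ and $\lambda\in[0,1]$,*

$$
\mathbb Ee^{\lambda f_j}\le2\exp\{\alpha j(e^\lambda-1)\}.
$$

*Proof.* Take $3j$ independent slots. Each is empty, written $\circ$, with probability $2/3$, and otherwise holds a draw from $P$. Let $Y$ be $f$ evaluated on the filled slots, in order. For $s\in[0,1]$, let $Q_s$ be the law of the slots tilted by $e^{sY}$.

Fix the first $i-1$ slots. Let $w(\xi)$ be the untilted conditional expectation of $e^{sY}$ given those slots and the value $\xi$ in slot $i$. Since $f$ is a count,

$$
w(\circ)\le w(x)\le e^sw(\circ)\qquad\text{for all }x\in\mathcal X.
$$

Put $\bar w=\frac23w(\circ)+\frac13\int w\,dP$, so that $\bar w\ge w(\circ)$. Under $Q_s$, the conditional probability that slot $i$ holds a point in $dx$ is $w(x)P(dx)/(3\bar w)$.

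We can therefore generate $Q_s$ in two stages. First fill each slot independently with probability $e^s/3<1$, using draws from $P$. Then visit the slots in order, and keep a point $x$ with probability $w(x)/(e^s\bar w)\le1$. Here $w$ is computed from the final values of the earlier slots.

The first stage produces an i.i.d. sample whose size is independent of its values and has mean $je^s$. The second stage only deletes points, which cannot increase $f$. Hence

$$
\frac d{ds}\log\mathbb Ee^{sY}=\mathbb E_{Q_s}Y\le\alpha je^s.
$$

Integrating gives $\mathbb Ee^{\lambda Y}\le\exp\{\alpha j(e^\lambda-1)\}$.

Under the untilted law, the number of filled slots is binomial with integer mean $j$. It is therefore at least $j$ with probability at least $1/2$ (Kaas and Buhrman, 1980). Given any such number, $Y$ is at least $f$ of the first $j$ points, and these are i.i.d. from $P$. Thus $\mathbb Ee^{\lambda Y}\ge\frac12\mathbb Ee^{\lambda f_j}$. ∎

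We now prove the theorem. Since $\beta$ is increasing and $\beta(0)=0$, the function $\omega$ is increasing, 1-Lipschitz and zero at zero. So $\varphi$ is a count. Also,

$$
\omega(u)=u-\beta(\omega(u))\ge u-\beta(u).
$$

Inequality (6) now follows from (5).

It remains to bound $\mathbb E\Psi(\varnothing)$. Let $f(x_1,\dots,x_j)=\psi^U(\varnothing;x_1,\dots,x_j)$. This is a count because each $U(x)$ is nonempty. By (3) and $\psi\le F$, we have $\mathbb Ef_N\le\alpha N$ for all $N$.

Extend the calibration sample to an infinite i.i.d. sequence, and put $j_i=\lfloor i/\alpha\rfloor$ for integers $i\ge1$. Given $j\ge1$, let $i=\lceil\alpha j\rceil$. Then $j\le j_i$ and $\alpha j>i-1$. Using $\omega(i+\beta(i))=i$, we get

$$
\omega(f_j)-\alpha j\le1+\omega(f_{j_i})-i\le1+\big(f_{j_i}-i-\beta(i)\big)_+.
$$

Consequently,

$$
\Psi(\varnothing)\le1+\sum_{i\ge1}\big(f_{j_i}-i-\beta(i)\big)_+.
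$$

For the $i$th term, take $\lambda=\sqrt{\log(i+1)/i}\le1$. Apply Lemma A.1, together with $\alpha j_i\le i$, $y_+\le e^{\lambda y}/(e\lambda)$ and $e^\lambda-1\le\lambda+\lambda^2$. This gives

$$
\mathbb E\big(f_{j_i}-i-\beta(i)\big)_+\le\frac2{e\lambda}e^{i\lambda^2-\lambda\beta(i)}=\frac2{e\lambda}(i+1)^{-2}\le(i+1)^{-3/2}.
$$

The last step uses $2/(e\sqrt{\log2})<1$. These bounds sum to at most 2, so $\mathbb E\Psi(\varnothing)\le3$. ∎

For Remark 3.4, the same calculation with $\alpha'$ gives $\mathbb E\sup_j\{\omega(f_j)-\alpha'j\}\le3$. Replacing $\alpha'j$ by $\alpha j$ for $j\le m$ adds at most $(\alpha'-\alpha)m$.

### A.4 Proof of Corollary 3.5

A valid sequential rule, averaged over its training data and randomness, is a valid batch rule. This gives the first inequality.

For the second, suppose a valid batch rule has $F\ge\psi-R$. The empty sequence shows that $R\ge0$, so $(\psi-R)_+$ is a count below $F$. Apply Theorem 3.3 to this count, with calibration samples simulated from $P$ and $\alpha(m+1)\ge M$. ∎

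### A.5 Proof of Theorem 3.6

All asymptotic statements below refer to $M\to\infty$ and do not involve $\alpha$.

*Construction.* Let $\ell=2\lceil M^{2/3}\rceil$ and $J=\lfloor M/\ell\rfloor$. Partition the nonnegative integers into

$$
I_a=\{(a-1)\ell,\dots,a\ell-1\}\quad(1\le a<J),\qquad I_J=\{(J-1)\ell,\dots\}.
$$

Let $\mathcal X=\{0\}\cup\{-1,1\}^J$. Under $P$, a sample is $0$ with probability $1-2\alpha$, and is otherwise uniform on the cube.

For a sequence $\mathbf z$, let $N$ be the number of its nonzero entries, and let $S_a$ be the sum of their $a$th coordinates. Let $a(N)$ be the index with $N\in I_{a(N)}$.

The batch rule never excludes a zero. It excludes a nonzero $z_t$ with probability $\frac12+\frac14z_{t,a(N)}$. With the other entries fixed and $z_t$ nonzero, the index $a(N)$ is fixed. An inlier is therefore excluded with probability $2\alpha\cdot\frac12=\alpha$. The total is $F=N/2+S_{a(N)}/4$.

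Define

$$
\psi_0=\frac N2+\frac14\min_{a\le J}\{S_a+\operatorname{dist}(N,I_a)\},\qquad\psi=\min\{\psi_0,M\}.
$$

Inserting a zero changes nothing. Inserting a nonzero point raises $N/2$ by $1/2$ and changes the minimum by at most 2 in absolute value. Since $\psi_0(\varnothing)=0$, both functions are counts. Choosing $a=a(N)$ shows that $\psi\le F$.

*A stopping time.* Observe i.i.d. inliers. For $J/2<a\le J$, let checkpoint $a$ be the moment when $N$ reaches $N_a=(a-\frac12)\ell$. For large $M$, there are at least $M^{1/3}/5$ checkpoints, and each $N_a$ lies in $[M/4,M]$.

Put $y=\frac14\sqrt{M\log M}$. Let $\tau$ be the time of the first checkpoint $a$ at which $S_a\ge y$, or of the last checkpoint if there is none. Then $\mathbb E\tau<\infty$. With $N$ evaluated at time $\tau$, Wald's identity gives $\alpha\mathbb E\tau=\mathbb EN/2$.

Different checkpoints test different coordinates, so the tests are independent. Since $y/\sqrt{N_a}\le\frac12\sqrt{\log M}$, the Berry–Esseen theorem shows that each succeeds with probability at least

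$$
1-\Phi\big(\tfrac12\sqrt{\log M}\big)-O(M^{-1/2})\ge M^{-1/4}
$$

for large $M$. All tests fail with probability at most $\exp(-M^{1/12}/5)$.

By Hoeffding's inequality and a union bound, $|S_a|\le\ell/4$ for all $a$ and all $N\le M$, except with probability $2M^2\exp(-M^{1/3}/8)$. Both exceptional probabilities are $o(1/M)$.

Outside these two events, suppose we stop at checkpoint $a$. Every $a'\ne a$ has $\operatorname{dist}(N_a,I_{a'})\ge\ell/2$, so the minimum in $\psi_0$ equals $S_a$. Also $\psi_0\le M/2+\ell/16\le M$. Hence

$$
\psi-N/2=S_a/4\ge y/4.
$$

On the exceptional events, $\psi-N/2\ge-M/2$. It follows that

$$
\mathbb E[\psi(X_1,\dots,X_\tau)-\alpha\tau]\ge y/4-o(1)>\tfrac1{25}\sqrt{M\log M}
$$

for large $M$. Proposition 3.1 completes the proof. ∎

### A.6 Proof of Theorem 4.1

The current epoch and its starting time are determined by the reference sample and the earlier test samples. Validity follows by conditioning on these and applying Theorem 3.2.

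For the regret bound, $c$ and $C$ denote positive absolute constants that may change from line to line. We may assume that $L\ge D$ and $\alpha n\ge2D$, since otherwise the claim is trivial. In particular, $L\ge1$ and every $g_b\ge1$.

*Step 1: uniform deviations.* We use the following theorem of Li et al. (2001). Consider a family of sets with VC dimension at most $d$, and let $\nu\in(0,1/2]$ and $a,\delta\in(0,1)$. If

$$
N\ge C\,\frac{d\log(1/\nu)+\log(1/\delta)}{a^2\nu},
$$

then, with probability at least $1-\delta$, the empirical law $P_N$ of $N$ i.i.d. samples satisfies $|P_NA-PA|\le a(P_NA+PA+\nu)$ for every set $A$ in the family.

Define

$$
\varepsilon_N=\sup_{h\in\mathcal H}\frac{|P_Nh^U-Ph^U|}{\alpha+Ph^U}.
$$

Taking $\nu=\alpha$ and $a=y/4$ gives $\mathbb P(\varepsilon_N>y)\le\exp(D-c\alpha Ny^2)$ for $0<y\le1$. Integrating,

$$
\mathbb E\min\{\varepsilon_N,1\}^2\le CD/(\alpha N). \tag{7}
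$$

Since $\varepsilon_N\le1/\alpha\le e^D$, the event $\{\varepsilon_N>1\}$ contributes at most $\exp(3D-c\alpha N)$ to $\mathbb E\varepsilon_N^2$. For a suitable absolute constant $C_0$, we therefore have

$$
\mathbb E\varepsilon_N^2\le CD/(\alpha N)\qquad\text{when }\alpha N\ge C_0D. \tag{8}
$$

By linearity, $|P_N\eta^U-P\eta^U|\le\varepsilon_N(\alpha+P\eta^U)$ for every mixture $\eta$.

*Step 2: the estimated constraint.* Condition on the reference sample, and let $\varepsilon$ be its deviation. Suppose first that $\varepsilon\le1/2$. Call a mixture $\eta$ feasible if $\hat P\eta^U\le\alpha$. Every feasible mixture satisfies

$$
P\eta^U\le\alpha\frac{1+\varepsilon}{1-\varepsilon}\le\alpha(1+4\varepsilon)\le3\alpha.
$$

The comparator has $\hat P\gamma^U\le\alpha(1+2\varepsilon)$. Mixing it with $\emptyset$ produces a feasible mixture, so

$$
\hat G(\mathbf z)\ge L/(1+2\varepsilon)\ge(1-2\varepsilon)L. \tag{9}
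$$

*Step 3: one epoch.* Let $O_b$ be the value of $\Psi(\varnothing)$ in epoch $b$. Define

$$
Y_j=\sup_{\eta\text{ feasible}}\sum_{i\le j}\big(\eta^U(X_i)-P\eta^U\big).
$$

Since $\eta(z)\le\eta^U(x)$ for $z\in U(x)$, we have $O_b\le\max_{j\le m_b}Y_j+4\varepsilon g_b$.

The process $Y_j$ is a supremum of martingales, one of which is zero, so it is a nonnegative submartingale. Also $Y_{m_b}\le4\alpha m_b\varepsilon_{m_b}$, where the deviation is now that of the calibration sample.

If $\alpha m_b\ge C_0D$, Doob's $L^2$ inequality and (8) give $\mathbb E\max_{j\le m_b}Y_j\le C\sqrt{Dg_b}$. Otherwise, $O_b\le g_b\le C\sqrt{Dg_b}$ directly. In both cases,

$$
\mathbb EO_b\le C\sqrt{Dg_b}+4\varepsilon g_b. \tag{10}
$$

*Step 4: adding the epochs.* Under our conditioning, the epochs are deterministic. Let $B$ be the first index with $g_1+\dots+g_B\ge L$, or the index of the last epoch if that comes earlier. Let $\hat G_b$ be $\hat G$ evaluated on epoch $b$. We claim that

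$$
\sum_{b\le B}\min\{\hat G_b,g_b\}\ge(1-2\varepsilon)L-B. \tag{11}
$$

If $B$ is not the last epoch, the left side equals $\sum_{b\le B}g_b\ge L$. If it is the last, combine $\hat G_b\le g_b+1$ with $\sum_b\hat G_b\ge\hat G(\mathbf z)$ and (9).

Because $g_1\le3$ and $g_b\le2g_{b-1}$, we have $\sum_{b\le B}g_b\le3L$. Let $\bar g=\alpha(\lfloor n/2\rfloor+1)\ge\alpha n/2$. Epochs with $g_b<\bar g$ satisfy $2^b\le g_b\le2^b+1$. Among the first $B$ epochs, at most $3L/\bar g$ have $g_b=\bar g$. Hence

$$
B\le\sum_{b\le B}\sqrt{g_b}\le C\left(\sqrt L+L/\sqrt{\alpha n}\right).
$$

Later epochs contribute nonnegative amounts. By (5), (10) and (11), the conditional expectation of $\sum_t\pi_t$ is at least

$$
L-14L\min\{\varepsilon,1\}-C\sqrt D\left(\sqrt L+L/\sqrt{\alpha n}\right).
$$

This also holds when $\varepsilon>1/2$, because the expression is then negative. Averaging over the reference sample and using (7) finishes the proof. ∎

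### A.7 Proof of Corollary 4.2

Mix $h$ with $\mathcal X$ to obtain $\gamma\ge\mathbf 1_h$ with $P\gamma=\alpha$. Then $L=\sum_t\gamma(z_t)$ satisfies

$$
r^*+\alpha(T-r)\le\mathbb EL\le\alpha T+r.
$$

Apply Theorem 4.1 conditionally on the stream, and use $\mathbb E\sqrt L\le\sqrt{\mathbb EL}$. By validity, the inliers account for at most $\alpha(T-r)$ exclusions in expectation. Subtracting these gives the result. ∎
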